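\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Mirror Policies Arise by \\ Forgetting the Disturbed Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interpretation of policy-gradient algorithms as optimization by continuation rests on a theorem of Bolland, Louppe and Ernst. It states that redrawing the parameters of a policy at every time step gives the same return as following one averaged policy, called a mirror policy. This paper gives a simpler proof. First, we show by one conditioning step that the states and actions produced by the disturbed policy are already a run of the mirror policy. The two returns are then the expectation of the same random variable, and neither has to be computed. Second, since the argument uses no densities, we obtain the closed forms for deterministic and Gaussian policies together, without taking limits.
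\end{abstract}

\section{Introduction}
Policy-gradient algorithms usually train a stochastic policy, even when a deterministic controller is wanted in the end. \citet{bolland2023} explain this practice through optimization by continuation, in which a nonconvex objective is replaced by a sequence of smoothed objectives. They smooth the return by disturbing the policy parameters at each step, with a covariance that may depend on the whole history. Their main result, Theorem 1, identifies this smoothed return with the ordinary return of a mirror policy. Their conclusions on Gaussian policies and entropy regularization are derived from it.

The only proof of this theorem that we know is the original one, which integrates all the parameters out of the density of an infinite trajectory. Closely related identities have recently been proved for policies with latent variables. \citet{kim2026} integrate independent latent variables out of the trajectory distribution, and \citet{liang2026} use backward induction for Markov policies over a finite horizon. The link between stepwise parameter noise and action noise is also familiar in policy search \citep{deisenroth2013, vanhoof2017}.

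The principle behind these results is much older. Hidden randomization can be replaced by the conditional distribution of the action given the information that is retained. This idea underlies the equivalence of mixed and behavioral strategies \citep{kuhn1953}, the elimination of initial randomization in control processes \citep{strauch1966}, and the reduction to Markov policies \citep{derman1966}. It is also standard to characterize a controlled process by its one-step conditional distributions \citep{dynkin1979, lattimore2020}. We borrow both ideas and claim no new probabilistic technique.

In this work, we show that these two ideas reduce the theorem to the tower property of conditional expectation. Instead of building two processes and comparing their returns, we check that the disturbed process satisfies the definition of a run of the mirror policy. The check involves a single time step. It proves the full statement, with history-dependent policies and covariances, any continuation distribution, and an infinite horizon.

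Sections \ref{sec:background} and \ref{sec:continuation} give the definitions. Section \ref{sec:mirror} states the theorem and compares the proofs, Section \ref{sec:gaussian} treats Gaussian policies, and Section \ref{sec:conclusion} concludes. The proofs are in Appendix \ref{apx:proofs}.

\section{Theoretical Background} \label{sec:background}
In this section, we recall two rules of conditioning and define the return of a policy.

\subsection{Conditional Distributions}
A kernel $\kappa(\cdot|z)$ is a probability measure that depends measurably on $z$. A random variable $x$ has distribution $\kappa(\cdot|z)$ given $z$ if $\P(x \in B \mid z) = \kappa(B|z)$ for every $B$. Throughout, sets and functions are measurable, and identities between conditional expectations hold almost surely.

The first rule is the tower property, $\E[\,\E[X \mid y,z] \mid z] = \E[X \mid z]$ for bounded $X$. The second says that, if $x$ has distribution $\kappa(\cdot|z)$ given $z$ and $\varphi$ is bounded, then
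\begin{align}
\E[\varphi(z,x) \mid z] = \int \varphi(z,x') \, \kappa(dx'|z) \;. \label{eq:rule}
\end{align}
Such an integral is always measurable in $z$. Both its measurability and equation \eqref{eq:rule} are immediate when $\varphi$ is the indicator of a rectangle, and extend to all bounded $\varphi$ by the monotone class theorem.

\subsection{Markov Decision Processes and Runs}
A Markov decision process consists of measurable spaces $\mathcal{S}$ and $\mathcal{A}$ of states and actions, an initial distribution $p_0$, a transition kernel $p$, a bounded reward function $\rho$, and a discount factor $\gamma \in [0,1)$. The history at time $t$ is $h_t = (s_0, a_0, \dots, a_{t-1}, s_t)$. A history-dependent policy is a kernel $\eta(\cdot|h)$ from histories to actions.

A \emph{run} of $\eta$ is a random sequence $(s_0, a_0, s_1, \dots)$, on any probability space, such that $s_0 \sim p_0$ and, for all $t$, $B$ and $C$,
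\begin{align}
\P(a_t \in B \mid h_t) &= \eta(B|h_t) \;, \label{eq:run_a} \\
\P(s_{t+1} \in C \mid h_t, a_t) &= p(C|s_t,a_t) \;. \label{eq:run_s}
\end{align}
The return of $\eta$ is the expected discounted sum of rewards along a run:
\begin{align}
J(\eta) = \E[R] \;, \qquad R = \sum_{t=0}^\infty \gamma^t \rho(s_t,a_t) \;. \label{eq:return}
\end{align}
This is the definition of \citet{bolland2023}, with the sampling notation written out. The standard check that it is well posed is recalled in Appendix \ref{apx:return}.

\section{Continuation of the Return} \label{sec:continuation}
In this section, we write the continuation of \citet{bolland2023} in the same terms.

Let $\eta_\theta$ be a policy parameterized by $\theta \in \mathbb{R}^{d_\Theta}$, called the original policy. A covariance function $\Lambda$ assigns a covariance matrix to each history. A continuation distribution $q(\cdot|\theta,\Lambda(h))$ is a distribution over parameters with mean $\theta$ and covariance $\Lambda(h)$. So that the expectations are defined, $\eta_\theta(\cdot|h)$ is understood to be a kernel in $(\theta,h)$, and $q(\cdot|\theta,\Lambda(h))$ a kernel in $h$.

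A \emph{disturbed run} at $\theta$ draws a new parameter before each action. Formally, it is a random sequence $(s_0,\theta_0,a_0,s_1,\theta_1,a_1,\dots)$ such that $s_0 \sim p_0$ and, for all $t$, $B$, $C$ and $D$,
\begin{align}
\P(\theta_t \in D \mid h_t, \theta_0, \dots, \theta_{t-1}) &= q(D|\theta,\Lambda(h_t)) \;, \label{eq:dist_theta} \\
\P(a_t \in B \mid h_t, \theta_0, \dots, \theta_t) &= \eta_{\theta_t}(B|h_t) \;, \label{eq:dist_a} \\
\P(s_{t+1} \in C \mid h_t, \theta_0, \dots, \theta_t, a_t) &= p(C|s_t,a_t) \;. \label{eq:dist_s}
\end{align}
The continuation of the return is $f_\Lambda^q(\theta) = \E[R]$, with $R$ evaluated along a disturbed run at $\theta$.

\paragraph{Definition 1.} \textit{A parameterized policy $\eta'_\theta$ is a mirror policy of $\eta_\theta$, under $q$ and $\Lambda$, if $f_\Lambda^q(\theta) = J(\eta'_\theta)$ for every $\theta$.}

\section{Mirror Policies and Conditioning} \label{sec:mirror}
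In this section, we state the theorem and describe what the new proof removes.

\subsection{Existence of Mirror Policies}

\paragraph{Theorem 1 \citep{bolland2023}.} \textit{Let $\eta_\theta$ be any parameterized history-dependent policy, $q$ any continuation distribution, and $\Lambda$ any covariance function. Then a mirror policy of $\eta_\theta$ is given by}
\begin{align}
\eta'_\theta(B|h) = \int \eta_{\theta'}(B|h) \, q(d\theta'|\theta,\Lambda(h)) \;. \label{eq:mirror}
\end{align}

Equation \eqref{eq:mirror} defines a policy, since it is a mixture of probability measures and is measurable in $h$. If the original policy has a density $\eta_{\theta'}(a|h)$, Tonelli's theorem shows that $\eta'_\theta$ has the density $\E_{\theta' \sim q(\cdot|\theta,\Lambda(h))}[\eta_{\theta'}(a|h)]$. This is the form in which the theorem was first stated.

The proof takes the view of an observer who sees the states and actions but not the parameters. For this observer, the next action follows the mixture \eqref{eq:mirror} and the next state still follows $p$. The observer is therefore watching a run of $\eta'_\theta$. Since the rewards play no role here, the same conclusion holds when $R$ is replaced by any bounded function of the sequence of states and actions.

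\subsection{Comparison with Earlier Proofs}
The original proof expands $f_\Lambda^q$ as an integral against an infinite product of densities. It reorders infinitely many integrations, exchanges the parameter integrals with the infinite product, and reassembles the result into $J(\eta'_\theta)$. This calculation is formal. For instance, if every factor is a Gaussian density of unit variance, each is at most $(2\pi)^{-1/2}$ and the product vanishes identically. It can be made rigorous by truncating the horizon, integrating out finitely many parameters, and passing to the limit. A backward induction on values likewise needs a recursion over time followed by a limit.

These arguments start from a well-defined return and then carry the averaging identity along the whole trajectory. The proof in Appendix \ref{apx:proofs} starts from the same point and omits that second part. It also needs no posterior distribution over the hidden randomization, as the construction of \citet{kuhn1953} does. The distribution of $\theta_t$ given the history can be read directly from equation \eqref{eq:dist_theta}.

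\section{Gaussian Policies as Mirror Policies} \label{sec:gaussian}
In this section, we recover the closed forms that connect Theorem 1 to policy-gradient algorithms. They are not used in its proof. We take $\mathcal{A} = \mathbb{R}^{d_\mathcal{A}}$, write $s$ for the last state of $h$, and allow Gaussian distributions to be degenerate.

\paragraph{Property 1.} \textit{Let $q$ be Gaussian and let $\eta_\theta(\cdot|h) = \mathcal{N}(\mu_\theta(s),\Sigma_\theta(s))$ for all $\theta \in \mathbb{R}^{d_\Theta}$, where $\mu_\theta(s) = G(s)^T\theta + b(s)$ and $\Sigma_\theta(s)$ is affine in $\theta$. Then $\Sigma_\theta = \Sigma$ does not depend on $\theta$, and}
\begin{align}
\eta'_\theta(\cdot|h) = \mathcal{N}\big(\mu_\theta(s), \, \Sigma(s) + G(s)^T \Lambda(h) G(s)\big) \;. \label{eq:gaussian}
\end{align}

This statement contains Properties 4.2 to 4.4 of \citet{bolland2023}. Deterministic policies are the case $\Sigma = 0$. They need no separate treatment, because Theorem 1 is proved for arbitrary kernels.

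\paragraph{Property 2.} \textit{In the setting of Property 1, suppose that every $G(s)$ has rank $d_\mathcal{A}$. For any covariance $\Sigma'(h) \succeq \Sigma(s)$, there is a covariance function $\Lambda$, linear in $\Sigma' - \Sigma$, under which $\mathcal{N}(\mu_\theta(s),\Sigma'(h))$ is a mirror policy of $\eta_\theta$.}

\medskip
This is the converse expressed by their Properties 5.1 and 5.2. For $\Sigma = 0$, it says that the return of such a Gaussian policy is a continuation of the return of its mean.

\section{Conclusion} \label{sec:conclusion}
We have proved the mirror-policy theorem by observing that a disturbed run, once its parameters are forgotten, is a run of the averaged policy. The argument uses neither densities nor the mean and covariance of $q$. It relies on two features of the continuation: the distribution of each new parameter depends on the past only through the observed history, and the parameters affect the environment only through the actions.

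\appendix

\section{Proofs of the Results on Mirror Policies} \label{apx:proofs}

\paragraph{Theorem 1.} \textit{For any $\eta_\theta$, $q$ and $\Lambda$, the policy $\eta'_\theta$ of equation \eqref{eq:mirror} satisfies $f_\Lambda^q(\theta) = J(\eta'_\theta)$ for every $\theta$.}

\paragraph{Proof.} Take a disturbed run at $\theta$. Using the tower property, condition \eqref{eq:dist_theta} and \eqref{eq:dist_a} on $h_t$, and condition \eqref{eq:dist_s} on $(h_t,a_t)$. The right-hand sides of \eqref{eq:dist_theta} and \eqref{eq:dist_s} are functions of the conditioning variables, so they are unchanged. Hence $\theta_t$ has distribution $q(\cdot|\theta,\Lambda(h_t))$ given $h_t$, and \eqref{eq:run_s} holds. By \eqref{eq:rule}, equation \eqref{eq:dist_a} becomes
\begin{align*}
\P(a_t \in B \mid h_t) = \E\big[\eta_{\theta_t}(B|h_t) \mid h_t\big] = \eta'_\theta(B|h_t) \;,
\end{align*}
which is \eqref{eq:run_a} for $\eta'_\theta$. As $s_0 \sim p_0$, the states and actions form a run of $\eta'_\theta$, and $f_\Lambda^q(\theta) = \E[R] = J(\eta'_\theta)$. \hfill $\square$

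\paragraph{Property 1.} \textit{For an affine Gaussian original policy and a Gaussian $q$, the covariance $\Sigma_\theta$ does not depend on $\theta$, and equation \eqref{eq:gaussian} holds.}

\paragraph{Proof.} For every vector $v$, the function $\theta \mapsto v^T \Sigma_\theta(s) v$ is affine and nonnegative on $\mathbb{R}^{d_\Theta}$, hence constant. The symmetric matrix $\Sigma_\theta(s)$ is therefore constant in $\theta$. A draw from the mixture \eqref{eq:mirror} can then be written as $\mu_\theta(s) + G(s)^T \xi + \varepsilon$, with independent $\xi \sim \mathcal{N}(0,\Lambda(h))$ and $\varepsilon \sim \mathcal{N}(0,\Sigma(s))$. This sum has the distribution \eqref{eq:gaussian}. For $\Sigma = 0$, this last step is already noted by \citet{bolland2023}. \hfill $\square$

\paragraph{Property 2.} \textit{If every $G(s)$ has rank $d_\mathcal{A}$, each covariance $\Sigma'(h) \succeq \Sigma(s)$ is obtained in equation \eqref{eq:gaussian} for some $\Lambda$ linear in $\Sigma' - \Sigma$.}

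\paragraph{Proof.} Omitting the arguments $s$ and $h$, set $K = G(G^TG)^{-1}$ and $\Lambda = K(\Sigma' - \Sigma)K^T \succeq 0$. Since $G^TK = I$, we have $\Sigma + G^T \Lambda G = \Sigma'$. Property 1 and Theorem 1 then give the claim. \hfill $\square$

\section{Definition of the Return} \label{apx:return}
In this section, we recall why equation \eqref{eq:return} assigns one number to each policy. This fact is presupposed whenever the notation $J(\eta)$ is used, and is included for completeness.

\paragraph{Existence.} The Ionescu Tulcea theorem \citep[Chapter 6]{kallenberg2002} states the following. Given measurable spaces $X_0, X_1, \dots$, a distribution on $X_0$, and kernels from $X_0 \times \dots \times X_{n-1}$ to $X_n$ for $n \geq 1$, there is a random sequence with this initial distribution and these successive conditional distributions. Runs and disturbed runs therefore exist.

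\paragraph{Uniqueness.} In any run of $\eta$, the history $h_0$ has distribution $p_0$. By \eqref{eq:run_a}, $\P(h_t \in F, a_t \in B) = \E[\mathbf{1}_F(h_t)\,\eta(B|h_t)]$. A distribution on a product is determined by its values on rectangles, so the distribution of $h_t$ determines that of $(h_t,a_t)$. By \eqref{eq:run_s}, the latter determines that of $h_{t+1}$ in the same way. All runs of $\eta$ thus have the same finite-dimensional distributions, hence the same distribution, and they give the bounded variable $R$ the same expectation.

\end{document}
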